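# ASYMPTOTICALLY OPTIMAL SPECTRAL BOUNDS ON THE SENSITIVITY OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite ergodic Markov chain with diagonalizable transition matrix, Mitrophanov's perturbation bound has leading term $\log D/\log(1/\beta)$. Here $\beta$ bounds the moduli of the nonunit eigenvalues and $D$ measures the conditioning of the eigenvectors. We determine the best coefficient of $\log D$ for fixed $\beta$ and $D\to\infty$, the number of states being unrestricted. Mitrophanov's coefficient is optimal if complex eigenvalues are allowed. For real spectra, and equally for reversible chains, the optimal coefficient is $4\,\mathrm{agm}(1,\beta^2)/(\pi(1-\beta^2))$, where agm is the arithmetic–geometric mean. Its ratio to Mitrophanov's tends to $2/\pi$ as $\beta\to1$. For these chains we also find the critical exponent of $D$ in a geometric convergence bound with prescribed rate. Finally, for reversible chains, we find the optimal leading coefficient in the companion bound based on the smallest stationary probability.

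*Keywords:* Markov chain; perturbation bound; rate of convergence; eigenvector condition number; Blaschke product; phase-type distribution

2020 Mathematics Subject Classification: Primary 60J10; Secondary 15A12, 30J10

## 1. Introduction

Perturbation bounds for Markov chains are of two main kinds. Bounds of the first kind use the group inverse or mean first passage times [3]. The optimal ones have been identified [10], but they require detailed knowledge of the chain. Bounds of the second kind require only a convergence estimate, and they are a standard tool in the study of approximate Monte Carlo algorithms [15]. Mitrophanov [13], continuing his work in continuous time [12], proved that a convergence estimate $C\rho^n$ yields a sensitivity bound with leading term $\log C/\log(1/\rho)$. For finite chains he supplied two choices of $C$ and $\rho$, which give the leading terms

$$\frac{\log D}{\log(1/\beta)}\qquad\text{and}\qquad\frac{\log G}{\log(1/\sqrt\theta)}.\tag{1.1}$$

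In the first, $D$ is essentially the condition number of an eigenvector matrix, so the bound ties the sensitivity of the chain to that of its eigenvalues. In the second, which rests on Fill's inequality [6], $G$ is determined by the smallest stationary probability and $\sqrt\theta$ is the second singular value of the transition operator.

We ask how far (1.1) can be lowered. In general neither coefficient can be reduced, but for reversible chains both can. Our main result is that, for diagonalizable chains with nonunit eigenvalues in $[-\beta,\beta]$, the largest possible sensitivity is

$$\left(\frac{4\,\mathrm{agm}(1,\beta^2)}{\pi(1-\beta^2)}+o(1)\right)\log D,\qquad D\to\infty,$$

and that reversible chains attain it. To our knowledge, neither the upper nor the lower bound has appeared before.

The upper bound adapts the Wiener algebra method of Szehr, Reeb and Wolf [17]. The lower bound is the harder half. The extremal sequence in the underlying analytic problem changes sign, whereas we need a reversible stochastic matrix whose spectral projections are controlled from every initial state. We replace the sequence by a positive one and realize it as an absorption time, with no control on the conditioning. We then connect many slightly different copies in series, which makes the internal conditioning of each copy negligible.

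Section 2 fixes the notation and collects estimates for Blaschke products. The upper bounds in terms of $D$ are proved in Section 3 and the matching lower bounds in Section 4. Section 5 treats the bound in terms of $G$, and Section 6 tabulates the coefficients. The appendix relates our results to other spectral bounds.

## 2. Preliminaries

Let $P$ be a finite transition matrix which is ergodic, that is, $P^n\to\Pi$, where every row of $\Pi$ is the invariant distribution $\boldsymbol\pi=(\pi_x)$. Transient states are allowed, but reversible chains are understood to be irreducible. We use the $l_1$-norm for row vectors and the maximum absolute row sum for matrices, and $e_x$ denotes the unit mass at $x$. The ergodicity coefficient is $\tau(P)=\frac12\max_{x,y}\|(e_x-e_y)P\|$.

The best constants in the stationary and uniform-in-time perturbation bounds are

$$K_0(P)=\sup\frac{\|\tilde{\boldsymbol\pi}-\boldsymbol\pi\|}{\|\tilde P-P\|},\qquad K(P)=\sup\frac{\|\tilde P^n-P^n\|}{\|\tilde P-P\|}.$$

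The suprema are over transition matrices $\tilde P\ne P$, their invariant distributions $\tilde{\boldsymbol\pi}$, and $n\ge1$. Put $\Delta=\sum_{n\ge0}(P^n-\Pi)$, $H(P)=\frac12\|\Delta\|$ and $S(P)=\sum_{n\ge0}\tau(P^n)$. Then

$$H(P)\le K_0(P)\le K(P)\le S(P).\tag{2.1}$$

The last inequality is [13, (3.3)], and the middle one follows from $\tilde{\boldsymbol\pi}(\tilde P^n-P^n)\to\tilde{\boldsymbol\pi}-\boldsymbol\pi$. For the first, let $\tilde P$ jump to $x$ with probability $\varepsilon$ and follow $P$ otherwise. Then $\|\tilde P-P\|\le2\varepsilon$ and
$$\tilde{\boldsymbol\pi}-\boldsymbol\pi=\tilde{\boldsymbol\pi}(\tilde P-P)\Delta=\varepsilon e_x\Delta+o(\varepsilon).$$

We shall bound $S$ from above and $H$ from below, so our results apply to all four quantities. If $P$ has an absorbing state, then $H(P)$ is the largest mean absorption time. Submultiplicativity of $\tau$ gives

$$S(P)\le mS(P^m)\le\frac m{1-\tau(P^m)}.\tag{2.2}$$

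If $\|P^n-\Pi\|\le C\rho^n$ for all $n\ge0$, then [13, (3.6)] gives

$$S(P)\le\frac{\log C}{\log(1/\rho)}+1+\frac1{1-\rho}.\tag{2.3}$$

For diagonalizable $P$ with spectral projections $Z_\lambda$, set

$$D(P)=\max_x\sum_{\lambda\ne1}\|e_xZ_\lambda\|.$$

By [13, Theorem 4.1], $D(P)\le\|W\|\|W^{-1}\|-1$ whenever the rows of $W$ form a basis of left eigenvectors. Equality holds if the eigenvalues are distinct and the rows have unit norm. Our examples in Section 4 have distinct eigenvalues, so the results also hold with this condition number in place of $D(P)$.

For $0<\beta<1$, let $\mathcal A(\beta)$, $\mathcal R(\beta)$ and $\mathcal R_+(\beta)$ be the sets of ergodic diagonalizable transition matrices, of any order, whose nonunit eigenvalues lie in $\{|s|\le\beta\}$, $[-\beta,\beta]$ and $[0,\beta]$, respectively. Constants in $O(\cdot)$ may depend on $\beta$ and on other parameters described as fixed, but not on the chain.

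For $0<b<1$ and $b\le r\le1$, define

$$\omega_b(r)=\frac1{\Omega_b}\int_r^1\frac{ds}{\sqrt{s(s-b)(1-bs)}},$$

with $\Omega_b$ chosen so that $\omega_b(b)=1$. The symmetry $s\mapsto1/s$, the substitution $s=u^2/b$ and Gauss's formula give

$$\Omega_b=\int_b^1\frac{du}{\sqrt{(u^2-b^2)(1-u^2)}}=\frac\pi{2\,\mathrm{agm}(1,b)}.$$

Our coefficients are

$$c_+(\beta)=\frac{2\,\mathrm{agm}(1,\beta)}{\pi(1-\beta)},\qquad c(\beta)=2c_+(\beta^2).$$

They arise from the expansion

$$\omega_b(e^{-u})=\frac1{\Omega_b}\int_0^u\frac{dv}{\sqrt{1+b^2-2b\cosh v}}=c_+(b)u+O(u^3),\qquad u\to0.\tag{2.4}$$

This function of $u$ is strictly convex and equals 1 at $u=\log(1/b)$. Hence both $c_+(\beta)$ and $c(\beta)$ are strictly smaller than $1/\log(1/\beta)$.

We shall use Blaschke products with real zeros,

$$B(s)=\prod_{j=1}^k\frac{s-\lambda_j}{1-\lambda_js}=\sum_{n\ge0}\hat B_ns^n,\qquad0\le\lambda_j\le b<1.\tag{2.5}$$

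They satisfy $B(s)B(1/s)=1$, and $|B|=1$ on the unit circle.

**Lemma 2.1.** *For $b<r\le1$, we have $\sum_n|\hat B_n|r^{-n}\le(1+\pi k)/B(r)$.*

*Proof.* The $j$th factor of $F(s)=B(s/r)$ maps the unit circle once onto a circle symmetric about the real axis. Comparing $s=1$ with $s=-1$ shows that its maximum modulus is $M_j=(1-\lambda_jr)/(r-\lambda_j)$. The image circle therefore has length at most $2\pi M_j$. By the product rule,
$$\int_0^{2\pi}|F'(e^{i\vartheta})|\,d\vartheta\le2\pi k\prod_jM_j=\frac{2\pi k}{B(r)}.$$
Also $|F(0)|\le1/B(r)$. Now apply Hardy's inequality $\sum_{n\ge1}|\hat F_n|\le\frac12\int_0^{2\pi}|F'(e^{i\vartheta})|\,d\vartheta$ [5, Chapter 3]. ∎

We choose the zeros by the classical device of discretizing an equilibrium measure; see [16] for background.

**Lemma 2.2.** *Fix $b\in(0,1)$. There exist $h>0$ and, for each $k\ge2$, points $0=\lambda_0<\lambda_1<\dots<\lambda_k<b$ such that the product (2.5) has the following properties.*

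(a) $\max_{[0,b]}|B|\le e^{-kh+O(\log k)}$.

(b) *If $B^{(j)}$ is $B$ with its $j$th factor removed, then $|B^{(j)}(\lambda_j)|\ge e^{-(k+1)h}$.*

(c) *For $b<r\le1$, we have $(r-b)e^{(k+1)h\omega_b(r)}\le1/B(r)\le e^{(k+1)h\omega_b(r)}$.*

(d) *For large $k$, we have $\lambda_j-\lambda_{j-1}\ge k^{-3}$, $1\le j\le k$.*

*Proof.* Let $w(y)=(y(b-y)(1-by))^{-1/2}$, and let $\nu$ be the probability measure on $[0,b]$ with density proportional to $w$. Put
$$g(s,y)=\log\left|\frac{1-sy}{s-y}\right|,\qquad U(s)=\int g(s,y)\,\nu(dy).$$
The function $U$ is continuous on the closed unit disc, and $U(1)=0$.

Take the branch of $F(s)=(s(s-b)(1-bs))^{-1/2}$ which is analytic off $[0,b]\cup[1/b,\infty)$ and positive on $(b,1/b)$. Cauchy's formula, with the substitution $y\mapsto1/y$ on the second cut, gives
$$\pi F(s)=\int_0^b\left(\frac1{s-y}+\frac y{1-sy}\right)w(y)\,dy.$$
Thus $U(s)$ is a positive multiple of $\operatorname{Re}\int_s^1F$. Since $F$ is purely imaginary on the edges of $(0,b)$, the function $U$ equals a constant $h>0$ on $[0,b]$, and $U=h\omega_b$ on $[b,1]$.

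Divide $[0,b]$ into $k+1$ cells of equal $\nu$-measure, and let $\lambda_1,\dots,\lambda_k$ be the division points. Then (d) follows from $\nu(J)=O(|J|^{1/2})$ for intervals $J$. For $x\in[0,1]$, the function $g(x,y)$ is nonnegative, and it is nonincreasing as $y$ moves away from $x$ on either side.

To prove (b), bound $g(\lambda_j,\lambda_i)$ by the $\nu$-average of $g(\lambda_j,\cdot)$ over the cell adjacent to $\lambda_i$ on the side of $\lambda_j$. These cells are distinct, so $\sum_{i\ne j}g(\lambda_j,\lambda_i)\le(k+1)h$.

Comparing $g(r,\lambda_i)$ with the averages over both adjacent cells gives
$$(k+1)U(r)-g(r,b)\le\sum_{i=1}^kg(r,\lambda_i)\le(k+1)U(r),$$
which implies (c).

Finally, let $x$ belong to the cell $J$. On every other cell, bound $g(x,\cdot)$ by its value at the endpoint nearer to $x$. This gives
$$-\log|B(x)|\ge(k+1)h-(k+1)\int_Jg(x,y)\,\nu(dy).$$
We have $g(x,y)\le-\log|x-y|$. By Jensen's inequality, the subtracted term is at most $4\log\big((k+1)\int|x-y|^{-1/4}\nu(dy)\big)$. This is $O(\log k)$ uniformly in $x$, which proves (a). ∎

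## 3. Perturbation bounds for chains with real spectrum

We begin with a nonasymptotic convergence estimate.

**Theorem 3.1.** *Let $P\in\mathcal R_+(\beta)$. Let $B$ be a Blaschke product of degree $k$, with zeros in $[0,\beta]$, such that $D(P)\max_{[0,\beta]}|B|\le1$. Then*

$$\|P^n-\Pi\|\le\frac{2(1+\pi k)^2}{B(r)}\,r^n,\qquad\beta<r\le1,\quad n\ge0.$$

*Proof.* Fix $x$. For $f$ analytic on the closed unit disc, put
$$\ell(f)=(e_x-\boldsymbol\pi)f(P)=\sum_{\lambda\ne1}f(\lambda)e_xZ_\lambda.$$
The two expressions give, respectively,
$$\|\ell(f)\|\le2\sum_j|\hat f_j|,\qquad\|\ell(f)\|\le D(P)\max_{[0,\beta]}|f|.$$

Write $s^n=f_1(s)+f_2(s)$, where $f_1(s)=B(s)\sum_{j\le n}\hat B_js^{n-j}$. The second estimate yields $\|\ell(f_1)\|\le\sum_{j\le n}|\hat B_j|r^{n-j}$.

The function $f_2$ is analytic on the closed disc. Since $B(s)B(1/s)=1$, it equals $B(s)\sum_{j>n}\hat B_js^{n-j}$ on the unit circle. The first estimate and Lemma 2.1 with $r=1$ therefore yield $\|\ell(f_2)\|\le2(1+\pi k)\sum_{j>n}|\hat B_j|$. Hence
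$$\|e_xP^n-\boldsymbol\pi\|\le2(1+\pi k)\,r^n\sum_j|\hat B_j|r^{-j},$$
and Lemma 2.1 finishes the proof. ∎

**Corollary 3.1.** *Fix $\beta\in(0,1)$. There is a constant $A$ such that, for $D\ge3$ and $P\in\mathcal R_+(\beta)$ with $D(P)\le D$,*

$$\|P^n-\Pi\|\le(\log D)^AD^{\omega_\beta(r)}r^n,\qquad\beta<r<1,\quad n\ge0.\tag{3.1}$$

*Moreover, as $D\to\infty$,*

$$S(P)\le c_+(\beta)\log D+O\big((\log D)^{1/3}(\log\log D)^{2/3}\big).\tag{3.2}$$

*Both statements hold for $\mathcal R(\beta)$, with $\omega_{\beta^2}(r^2)$ and $c(\beta)$ in place of $\omega_\beta(r)$ and $c_+(\beta)$.*

*Proof.* By Lemma 2.2(a) with $b=\beta$, the hypothesis of Theorem 3.1 holds for some $k$ with $(k+1)h=\log D+O(\log\log D)$. Lemma 2.2(c) then gives (3.1). To obtain (3.2), apply (2.3) and (2.4) with $r=e^{-u}$ and $u=(\log\log D/\log D)^{1/3}$.

If $P\in\mathcal R(\beta)$, then $P^2\in\mathcal R_+(\beta^2)$ and $D(P^2)\le D(P)$. It remains to use (2.2) and the fact that $\|P^n-\Pi\|$ is nonincreasing in $n$. ∎

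## 4. Lower bounds

We now show that the coefficient in (3.2) and the exponent in (3.1) are optimal, even for reversible chains.

**Theorem 4.1.** *Fix $\beta\in(0,1)$.*

(i) *For all large $D$ there is a reversible $P\in\mathcal R_+(\beta)$ with distinct eigenvalues such that $D(P)\le D$ and $H(P)\ge(c_+(\beta)-o(1))\log D$.*

(ii) *If $\beta<\rho_0<1$ and $0\le\alpha_0<\omega_\beta(\rho_0)$, there is no constant $C$ such that $\|P^n-\Pi\|\le CD(P)^{\alpha_0}\rho_0^n$ for all $n$ and all reversible $P\in\mathcal R_+(\beta)$.*

*Both statements hold for $\mathcal R(\beta)$, with $c(\beta)$ and $\omega_{\beta^2}(\rho_0^2)$ in place of $c_+(\beta)$ and $\omega_\beta(\rho_0)$.*

We need three lemmas. The first supplies positivity by a comparison with a generalized Chebyshev polynomial, a technique familiar from [1].

**Lemma 4.1.** *Let $0<\lambda_1<\dots<\lambda_k<1$, and let $V$ be the real span of the sequences $(\lambda_j^n)_{n\ge0}$. There exist $q\in V$ and $m\ge0$ such that $0\le q_n\le2$ for all $n$, $q_m=2$, and*
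$$|f_n|\le q_n\quad\text{for all }n\ge m\text{ and all }f\in V\text{ with }\sup_l|f_l|\le1.$$

*Proof.* Regard the elements of $\mathbb R+V$ as functions on $[0,\infty]$. A nontrivial combination of $l$ real exponentials has at most $l-1$ real zeros. Applied to the derivative, this shows:

(∗) no element of $\mathbb R+V$ has nonzero increments of alternating sign along $k+2$ increasing points of $[0,\infty]$.

It also shows that $1,\lambda_2^t,\dots,\lambda_k^t$ is a Haar system on $[0,\infty]$. Take the best uniform approximation of $\lambda_1^t$ from this system on the closed set $\{0,1,\dots,\infty\}$, and let $u$ be the error, normalized to have maximum modulus 1 on that set. By the alternation theorem [2, Chapter 3], $u$ takes the values $\pm1$ alternately at points $n_0<\dots<n_k$ of the set. Choose the sign so that $u(n_k)=1$.

If $n_k$ were finite, some larger integer would satisfy $u<1$, contrary to (∗). Thus $n_k=\infty$, and $q=1-u$ belongs to $V$. Put $m=n_{k-1}$, so that $q_m=2$.

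Suppose that $f\in V$, $\sup_l|f_l|<1$, and $f_n>q_n$ for some $n>m$. Then $u+f$ has the sign of $u$ at $n_0,\dots,n_{k-1}$, exceeds 1 at $n$, and equals 1 at $\infty$. This contradicts (∗). Changing the sign of $f$ and rescaling completes the proof. ∎

**Lemma 4.2.** *Fix $\beta<\rho<1$, $0<c'<c_+(\beta)$ and $0<\alpha<\omega_\beta(\rho)$. There exist $\beta'<\beta$ and $h>0$ such that, for all large $k$, there is a strictly positive probability distribution $p_n=\sum_{j=1}^ka_j\mu_j^n$, $n\ge0$, with $a_k>0$ and*

$$0=\mu_0<\mu_1<\dots<\mu_k\le\beta',\qquad\mu_j-\mu_{j-1}\ge k^{-3},$$

$$\sum_j|a_j|\le e^{kh+O(\log k)},\qquad\sum_nnp_n\ge c'kh,\qquad\sum_np_n\rho^{-n}\ge e^{\alpha kh}.\tag{4.1}$$

*Proof.* Choose $b<\beta$ and $\varepsilon\in(0,1)$ with $c_+(b)>c'$ and $\omega_b(\rho)>\alpha+\varepsilon$. By (2.4), we can choose $r<1$ so close to 1 that
$$\beta':=b/r<\beta,\qquad r>b^\varepsilon,\qquad\omega_b(r)>c'\log(1/r).$$
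Take $h$, $\lambda_j$ and $B$ from Lemma 2.2. Add $\lambda_k^n$ to the sequence of Lemma 4.1, and denote the result by $q_n=\sum_j\gamma_j\lambda_j^n$. Then $\lambda_k^n\le q_n\le3$, and so $\gamma_k\ge1$. For $b<s\le1$, put $Q(s)=\sum_nq_ns^{-n}$, and note that $Q(s)\ge2$.

We first bound $Q$ from above. Since $\gamma_jB^{(j)}(\lambda_j)=\sum_n\hat B_n^{(j)}q_n$, Lemmas 2.1 and 2.2(b) give
$$\Gamma:=\sum_j|\gamma_j|\le3k(1+\pi k)e^{(k+1)h}.$$
The inequalities $q_n\le\min(3,\Gamma b^n)\le3(\Gamma b^n)^\varepsilon$ now show that

$$Q(1)=O(k),\qquad Q(r)\le e^{\varepsilon kh+O(\log k)}.\tag{4.2}$$

Next we bound $Q$ from below. By partial fractions, the sequence $f_n=\hat B_{n+1}$ lies in $V$, and $|f_n|\le1$. Fix $s\in(b,1)$. Lemma 4.1 gives
$$\sum_n|f_n|s^{-n}\le\frac{s^{-m}}{1-s}+Q(s)=O(Q(s)).$$
Since $1/B(s)=\hat B_0+\sum_nf_ns^{-n-1}$, Lemma 2.2(c) yields

$$Q(s)\ge e^{kh\omega_b(s)-O(1)}.\tag{4.3}$$

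Set $p_n=q_nr^{-n}/Q(r)$, so that $\mu_j=\lambda_j/r$ and $a_j=\gamma_j/Q(r)$. The assertions about $\mu_j$ and $a_j$ follow. Jensen's inequality applied to $\sum_np_nr^n=Q(1)/Q(r)$ gives
$$\sum_nnp_n\ge\frac{\log Q(r)-\log Q(1)}{\log(1/r)}.$$
Also $\sum_np_n\rho^{-n}\ge Q(\rho)/Q(r)$. By (4.2) and (4.3), these imply the last two inequalities in (4.1) for large $k$. ∎

The next lemma is a discrete form of O'Cinneide's bidiagonal representation theorem [14]; see also [8]. We include a proof because we need to prescribe the additional eigenvalues.

**Lemma 4.3.** *For a distribution $(p_n)$ as in Lemma 4.2, there is an integer $d$ with the following property. Let $N=d+k$, let $\theta_1,\dots,\theta_d\ge0$ be sufficiently small, and put $\theta_{d+j}=\mu_j$. Let $A$ be the $N\times N$ bidiagonal matrix with $A(l,l)=\theta_l$ and $A(l,l-1)=1-\theta_l$, and let $z=(1-\theta_1)e_1^\top$. Then some probability vector $v$ satisfies*

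$$v(sI-A)^{-1}z=\phi(s):=\sum_j\frac{a_j}{s-\mu_j}.$$

*In particular, the time to exit from $\{1,\dots,N\}$, starting from $v$, equals $n+1$ with probability $p_n$.*

*Proof.* We have $e_l(sI-A)^{-1}z=\prod_{i\le l}(1-\theta_i)/(s-\theta_i)$. For $y\in\{\theta_1,\dots,\theta_N\}$, Newton's interpolation formula reads
$$\frac1{s-y}=\sum_{l=1}^N\frac{\prod_{i<l}(y-\theta_i)}{\prod_{i\le l}(s-\theta_i)}.$$
The required identity therefore holds with
$$v_l=\frac{\sum_ja_j\prod_{i<l}(\mu_j-\theta_i)}{\prod_{i\le l}(1-\theta_i)},$$
and setting $s=1$ shows that $\sum_lv_l=1$.

Suppose that $\theta_1=\dots=\theta_d=0$. For $l\le d$, the numerator of $v_l$ is $p_{l-1}>0$. For $l=d+l'$ it is $\sum_ja_j\mu_j^d\prod_{1\le i<l'}(\mu_j-\mu_i)$. When $d$ is large this is positive for each $l'\le k$, because the term $j=k$ is positive and dominates. Fix such a $d$. Positivity persists for small $\theta_1,\dots,\theta_d$ by continuity. The last assertion follows from $\phi(s)=\sum_np_ns^{-n-1}$. ∎

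*Proof of Theorem 4.1.* Fix $\rho$, $c'$ and $\alpha$ as in Lemma 4.2, and fix $\varepsilon>0$. We first choose $k$ large and then let an integer $R$ tend to infinity.

*Step 1: a triangular chain.* Apply Lemma 4.3 with $\theta_l=l/R^2$ for $l\le d$. Note that $N$ does not depend on $R$. Put $\eta=k^{-4}$ and, for $1\le i\le R$,
$$\eta_i=i\eta/R,\qquad A_i=\eta_iI+(1-\eta_i)A,\qquad z_i=(1-\eta_i)z.$$
Let $P$ have an absorbing state 0 and $R$ consecutive blocks of $N$ states. Inside block $i$ the chain moves according to $A_i$. On leaving block $i$ it enters block $i-1$ with distribution $v$, or is absorbed if $i=1$. The matrix $P$ is lower triangular. Let $T$ be its restriction to the transient states.

Start in block $R$ with distribution $v$, and let $\zeta$ be the absorption time. The times spent in the blocks are independent, and the additional holding can only lengthen them. Hence (4.1) gives

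$$H(P)\ge\mathrm E\,\zeta\ge c'khR,\qquad\mathrm E\,\rho^{-\zeta}\ge e^{\alpha khR}.\tag{4.4}$$

*Step 2: the spectral projections.* The eigenvalues of $T$ are $\eta_i+(1-\eta_i)\theta_l$. For large $k$, and then large $R$, they lie in $[\eta/R,\beta)$ and are pairwise at least $R^{-2}/2$ apart. Those of the form $\mu_{ij}=\eta_i+(1-\eta_i)\mu_j$ are pairwise at least $\sigma/R$ apart, where $\sigma=\eta(1-\beta)$.

The diagonal blocks of $(sI-T)^{-1}$ are $(sI-A_i)^{-1}$. For $i>i'$, the $(i,i')$ block is

$$(sI-A_i)^{-1}z_i\Big(\prod_{i'<m<i}\phi_m(s)\Big)v(sI-A_{i'})^{-1},\tag{4.5}$$

where
$$\phi_m(s)=v(sI-A_m)^{-1}z_m=\sum_j\frac{(1-\eta_m)a_j}{s-\mu_{mj}}.$$
Thus the additional eigenvalues from Lemma 4.3 affect only the two end factors of (4.5).

Let $s$ lie on a circle of radius $R^{-3}$ about an eigenvalue of $T$. Its distance from the spectrum is $R^{-3}$, so the entries of each $(sI-A_i)^{-1}$ have modulus at most $R^{3N}$. Put $\Lambda=\max(1,\sum_j|a_j|)$ and $\delta_m=\min_j|s-\mu_{mj}|$, so that $|\phi_m(s)|\le\Lambda/\delta_m$.

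The numbers $\delta_1,\dots,\delta_R$ are the distances from $s$ to $R$ real points that are pairwise at least $\sigma/R$ apart. The smallest is at least $R^{-3}$, and the $(u+1)$th smallest is at least $u\sigma/(2R)$. Consequently,
$$\prod_{m=1}^R\max(1,|\phi_m(s)|)\le\Lambda^RR^3\frac{(2R/\sigma)^{R-1}}{(R-1)!}\le R^3\Big(\frac{2e\Lambda}\sigma\Big)^R.$$
Integrating over the circle shows that every entry of every spectral projection of $T$ has modulus at most $R^{6N}(2e\Lambda/\sigma)^R$.

For $\lambda\ne1$, the projection $Z_\lambda$ of $P$ restricts to that of $T$, its row 0 vanishes, and its row sums are zero. Its norm is therefore at most twice that of the projection of $T$. It follows that
$$\log D(P)\le R\,(kh+O(\log k))+O_k(\log R),$$
where only the last constant depends on $k$. For large $k$, and then all large $R$, we obtain

$$\log D(P)<(1+\varepsilon)khR.\tag{4.6}$$

*Step 3: reversibility.* For $y\le x$, give the undirected edge $\{x,y\}$ the weight $\xi^xP(x,y)$, loops included. Let $P_\xi$ choose its next state with probability proportional to these weights. This chain is irreducible, aperiodic and reversible. As $\xi\to0$, the edges from $x$ to larger states become negligible, so $P_\xi\to P$.

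All eigenvalues of $P$ are simple. Hence the eigenvalues and spectral projections converge, and so do $D(P_\xi)$ and $H(P_\xi)$. For small $\xi$, the matrix $P_\xi$ belongs to $\mathcal R_+(\beta)$ and has distinct eigenvalues.

*Step 4: conclusion for $\mathcal R_+(\beta)$.* Given a large $D$, take $R=\lfloor\log D/((1+\varepsilon)kh)\rfloor$. By (4.4) and (4.6), for sufficiently small $\xi$,
$$D(P_\xi)\le D,\qquad H(P_\xi)\ge\Big(\frac{c'}{1+\varepsilon}-o(1)\Big)\log D.$$
Since $c'<c_+(\beta)$ and $\varepsilon>0$ are arbitrary, (i) follows.

For (ii), choose $\rho>\rho_0$, $\alpha$ and $\varepsilon$ such that $(1+\varepsilon)\alpha_0<\alpha<\omega_\beta(\rho)$. If the inequality in (ii) held, it would pass from $P_\xi$ to $P$ and give $\Pr(\zeta>n)\le CD(P)^{\alpha_0}\rho_0^n$. Summation and (4.6) would then give $\mathrm E\,\rho^{-\zeta}=O(e^{(1+\varepsilon)\alpha_0khR})$. This contradicts (4.4) as $R\to\infty$.

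*Step 5: the class $\mathcal R(\beta)$.* Construct $P$ with $\beta^2$ and $\rho^2$ in place of $\beta$ and $\rho$. Give each transient state $x$ a twin $x'$. In the new chain, $x$ moves to $x'$ with probability 1, and $x'$ moves to $y$ with probability $P(x,y)$. The absorption time becomes $2\zeta$, and the transient part becomes
$$T'=\begin{pmatrix}0&I\\T&0\end{pmatrix}.$$
An eigenvalue $\lambda$ of $T$, with projection $Z$, gives the simple eigenvalues $\pm\sqrt\lambda\in(-\beta,\beta)$ of $T'$. Their projections are $\frac12(I\pm\lambda^{-1/2}T')\operatorname{diag}(Z,Z)$. Since $\lambda\ge\eta/R$, the bound on $\log D$ increases by only $O_k(\log R)$, and (4.6) persists.

For the reversible approximation, give $\{x',y\}$ the weight $\xi^xP(x,y)$ for $y\le x$, and place a loop of weight 1 at 0. Because $P(y,y)>0$, the edge $\{y',y\}$ dominates at each transient $y$ as $\xi\to0$. These chains thus converge to the new chain, and Steps 3 and 4 apply with $2\zeta$ in place of $\zeta$. ∎

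**Corollary 4.1.** *Let $\mathcal K(\beta,D)$ be the supremum of any one of the quantities in (2.1) over all $P\in\mathcal R(\beta)$ with $D(P)\le D$, or over the reversible ones only. For fixed $\beta$,*
$$\lim_{D\to\infty}\frac{\mathcal K(\beta,D)}{\log D}=\frac{4\,\mathrm{agm}(1,\beta^2)}{\pi(1-\beta^2)}.$$
*If $\beta\to1$ and $D\to\infty$ at arbitrary relative rates, then $(1-\beta)\mathcal K(\beta,D)/\log D\to2/\pi$.*

*Proof.* The first statement combines Corollary 3.1 and Theorem 4.1. For the second, fix $b\in(0,1)$, and let $m$ be the least even integer with $\beta^m\le b$. Then $P^m\in\mathcal R_+(b)$, $D(P^m)\le D(P)$ and $m(1-\beta)\to\log(1/b)$. By (2.2) and (3.2), the upper limit is at most $c_+(b)\log(1/b)$.

Conversely, let $\beta>b$ and $t=(1-\beta)/(1-b)$. The map $P\mapsto(1-t)I+tP$ sends $\mathcal R_+(b)$ into $\mathcal R_+(\beta)$. It preserves $D(P)$ and reversibility, and it divides $H(P)$ by $t$. By Theorem 4.1, the lower limit is at least $(1-b)c_+(b)$. Both bounds tend to $2/\pi$ as $b\to1$. ∎

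The improvement disappears when complex eigenvalues are allowed.

**Theorem 4.2.** *For fixed $\beta$ and $D\to\infty$, the supremum of each quantity in (2.1) over $P\in\mathcal A(\beta)$ with $D(P)\le D$ is $\log D/\log(1/\beta)+O(1)$.*

*Proof.* The upper bound is Mitrophanov's: apply (2.3) to $\|P^n-\Pi\|\le D(P)\beta^n$.

For the lower bound, let the chain move deterministically along $1\to2\to\dots\to N$. From $N$ it returns to 1 with probability $\beta^N$ and is otherwise absorbed at 0. Then $H(P)\ge N$. The transient part satisfies $T^N=\beta^NI$. Its eigenvalues are the $N$ roots of $\lambda^N=\beta^N$, with projections $N^{-1}\sum_{m=0}^{N-1}\lambda^{-m}T^m$. Thus $D(P)\le2\beta^{-N}/(1-\beta)$, and we take the largest $N$ for which this is at most $D$. ∎

## 5. The bound in terms of the invariant distribution

For irreducible $P$, put $G(P)=(\max_x\pi_x^{-1}-1)^{1/2}$. For reversible $P\in\mathcal R(\beta)$, the second bound in (1.1) gives the leading term $\log G/\log(1/\beta)$. Define

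$$c_*(\beta)=\frac1{t\tanh t},\qquad\text{where }t>0\text{ and }\cosh t=\frac1\beta.$$

The quantity $2/c_*(\beta)$ is the sharp lower bound of Gouëzel, Mathéus and Maucourant [7] on the entropy of a symmetric random walk on a group, given its spectral radius $\beta$. The proof of (5.1) below is an $L^p$ version of their symmetrization and convexity argument.

**Theorem 5.1.** *Fix $\beta\in(0,1)$ and let $G\to\infty$. Every reversible $P\in\mathcal R(\beta)$ with $G(P)\le G$ satisfies*
$$S(P)\le c_*(\beta)\log G+O\big(\sqrt{\log G\,\log\log G}\big).$$
*Some such $P$ satisfies $H(P)\ge(c_*(\beta)-o(1))\log G$.*

*Proof.* In this proof, norms of functions are taken in $L^p(\boldsymbol\pi)$. Put
$$L=\tfrac12\log(G^2+1),\qquad\delta=\sqrt{(\log L)/L},\qquad\sigma=1-\delta,\qquad p=2/(1+\sigma).$$
Let $n=\lceil c_*(\beta)L+C\delta L\rceil$, where the constant $C$ is chosen below. We may assume that $n\le L^2$.

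Fix $x$ and let $u_j(y)=P^j(x,y)/\pi_y$. Then $u_{j+1}=Pu_j$ and $\|u_0\|_p\le e^{\delta L}$. The set $Y=\{y:\max_{j\le n}u_j(y)>L^4\}$ has $\boldsymbol\pi(Y)\le2L^{-2}$. Hence the operator $A=1_YP1_Y$ has $L^2$-norm at most
$$\beta_1:=\beta+2L^{-2}=:1/\cosh t_1.$$
The functions $w_j=(u_j-L^4)_+$ satisfy $w_{j+1}\le Aw_j$ for $j<n$, and so $w_n\le A^nu_0$.

We claim that

$$\langle Af,f^{p-1}\rangle\le\rho_1\|f\|_p^p\quad\text{for }f\ge0,\qquad\rho_1:=\frac{\cosh\sigma t_1}{\cosh t_1}.\tag{5.1}$$

For pairs with $f(y)f(z)>0$, put $m=\pi_yA(y,z)(f(y)f(z))^{p/2}$ and $\xi=\frac p2\log(f(z)/f(y))$. By reversibility, the left side of (5.1) is $\sum m\cosh\sigma\xi$, and
$$\sum m\le\beta_1\|f\|_p^p,\qquad\sum m\cosh\xi\le\|f\|_p^p.$$
Now $\cosh\sigma\xi$ is a concave function of $\cosh\xi$. Its tangent at $\xi=t_1$ gives $\cosh\sigma\xi\le a_0+a_1\cosh\xi$, where
$$a_1=\frac{\sigma\sinh\sigma t_1}{\sinh t_1}\ge0,\qquad a_0=\cosh\sigma t_1-a_1\cosh t_1\ge0.$$
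Since $a_0\beta_1+a_1=\rho_1$, this proves (5.1).

Let $\rho=(1+1/n)\rho_1>\beta_1$ and $f=\sum_{j\ge0}\rho^{-j-1}A^ju_0$. Pairing the identity $\rho f=Af+u_0$ with $f^{p-1}$ gives $(\rho-\rho_1)\|f\|_p\le\|u_0\|_p$. Therefore
$$\|w_n\|_1\le\rho^{n+1}\|f\|_p\le e(n+1)\rho_1^ne^{\delta L}.$$
We have $\log\rho_1=-\delta/c_*(\beta)+O(\delta^2)$ and $\delta^2L=\log L$. Thus, if $C$ is large enough, $\|w_n\|_1\le1/L$ for all large $L$. Since $0\le u_n-w_n\le L^4$,
$$\|u_{n+j}-1\|_1\le2\|w_n\|_1+\beta^jL^4\le3/L$$
for some $j=O(\log L)$ independent of $x$. Hence $\tau(P^{n+j})\le3/L$, and (2.2) gives the upper bound.

For the lower bound, take the walk on $\{0,\dots,N\}$ which steps down with probability $(1+\tanh t)/2$ and up otherwise, holding when a step is impossible. Its nonunit eigenvalues are $\beta\cos(j\pi/(N+1))$, $1\le j\le N$; see, for example, [9, Section 2.2]. Also $\pi_x\propto e^{-2tx}$, so $\log G(P)=tN+O(1)$. With $Y'=\{y\ge\sqrt N\}$,
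$$H(P)\ge\sum_{j\ge0}\big(P^j(N,Y')-\boldsymbol\pi(Y')\big).$$
All terms are nonnegative by stochastic monotonicity. By the law of large numbers, the first $(1-o(1))N/\tanh t$ of them are $1-o(1)$. Taking the largest $N$ with $G(P)\le G$ completes the proof. ∎

**Remark 5.1.** Without reversibility, the second coefficient in (1.1) is attained by the reversed winning streak chain; cf. [11, Chapter 4]. Let $\bar P$ move from $x\in\{0,\dots,N\}$ to $\min(x+1,N)$ with probability $\theta$ and to 0 otherwise, and let $P$ be its time reversal. Then $\pi_x=(1-\theta)\theta^x$ for $x<N$ and $\pi_N=\theta^N$, so $\log G(P)=N\log(1/\sqrt\theta)+O(1)$. The second singular value is at most $\sqrt\theta$, because
$$\operatorname{Var}_{\boldsymbol\pi}(\bar Pf)=\theta^2\operatorname{Var}_{\boldsymbol\pi}(f\mid x\ge1)\le\theta\operatorname{Var}_{\boldsymbol\pi}(f).$$
From $N-1$, the chain $P$ descends deterministically to 0 and then jumps to $\boldsymbol\pi$. Hence $e_{N-1}\Delta=\sum_{x<N}(e_x-\boldsymbol\pi)$ and $H(P)\ge N-O(\log N)$.

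## 6. Numerical results

Table 1 compares the coefficient of [13] with the optimal ones. The columns $c(\beta)$ and $c_+(\beta)$ multiply $\log D$, and the column $c_*(\beta)$ multiplies $\log G$.

TABLE 1: Leading coefficients.

| $\beta$ | $1/\log(1/\beta)$ | $c(\beta)$ | $c_+(\beta)$ | $c_*(\beta)$ |
|---|---|---|---|---|
| 0.1 | 0.434 | 0.337 | 0.301 | 0.336 |
| 0.5 | 1.443 | 0.952 | 0.927 | 0.877 |
| 0.9 | 9.491 | 6.048 | 6.044 | 4.911 |
| 0.99 | 99.50 | 63.34 | 63.34 | 49.92 |

As $\beta\to1$, the optimal reversible coefficients are asymptotically $2/\pi$ and $1/2$ times those in (1.1). These gains concern large $D$ and $G$; we claim no improvement for small examples such as the three-state chains of [13]. We have not determined the true order of the remainder terms in (3.2) and Theorem 5.1.

## Appendix A. The results of Szehr, Reeb and Wolf, Jerison, and Choi and Patie

Szehr, Reeb and Wolf [17] combine the Wiener algebra functional calculus with the Blaschke product of the minimal polynomial. Their bounds need no information on eigenvectors, but they deteriorate with the degree of that polynomial. Theorem 3.1 is a bound of their type when $B$ vanishes at all nonunit eigenvalues. We require only that $B$ be small on an interval. This allows degree $O(\log D)$ and removes the dependence on the number of states.

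Jerison [9] proves that a reversible chain on $N$ states has mixing time $O(N/(1-\beta))$. He works with the closure of the set of reversible matrices, which we also exploit in Step 3 of the proof of Theorem 4.1. His bound and Corollary 3.1 use different information, and neither contains the other.

Choi and Patie [4, Corollary 2.2] bound the distance to stationarity by a multiple of $G(P)\min(\theta^{n/2},\kappa\beta^n)$, where $\kappa$ is the $L^2$ condition number of a similarity to a normal chain. For reversible chains one can take $\kappa=1$. Their estimate then coincides with the one behind the second term of (1.1), which Theorem 5.1 improves.
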